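# Consistent Generative Classifiers under Singular and Open-Set Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian generative classifier to fixed features is an effective remedy for noisy labels, but the robust estimators used for it remain biased however large the sample is. We show that the clean class distributions can be recovered to any accuracy. The classes may have different unknown covariances and may overlap. The noise matrix is unknown and may be singular or rectangular, and the data may contain open-set classes with arbitrary distributions.

With $C$ labels and a noise matrix of nullity $r$, our algorithm runs in time $S^{O(5^r\log^2C)}$, where $S$ is polynomial in the natural parameters. It returns a list that approximates every Gaussian class. A number of trusted labels logarithmic in the dimension then yields the Bayes classifier. No trusted label is needed if all classes are Gaussian and their Bayes errors are below a constant depending only on $r$. For the list problem, the exponent $\log^2C$ is optimal up to a factor $(\log\log C)^2$.

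## 1. Introduction

Large datasets contain examples that carry the label of another class. They also contain *open-set* examples, which belong to none of the named classes (Wang et al., 2018). Lee et al. (2019) proposed to handle both with the Robust Generative classifier (RoG). It fits a Gaussian to the hidden features of each labeled class, using the minimum covariance determinant (MCD) estimator. Their analysis assumes a common spherical covariance and a minority of widely scattered outliers, and they ask how far such assumptions can be relaxed.

The underlying question is whether the clean generative classifier can be recovered exactly and efficiently when the noise is unknown. Each standard approach meets an obstacle.

- Treating mislabeled points as outliers leaves a bias (Section 3.1).
- Discarding the labels leaves a mixture of $k$ Gaussians in $\mathbb R^d$, for which statistical query algorithms need complexity $d^{\Omega(k)}$ (Diakonikolas et al., 2017).
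- Inverting the noise matrix requires knowing it, and with open-set classes there is no inverse.

We show that, up to quasi-polynomial factors, the difficulty is governed by the *nullity* of the noise matrix rather than by the number of classes. The nullity is the number of hidden classes minus the rank. It is zero for invertible closed-set noise, and each open-set class adds at most one. Our results are as follows.

- For fixed nullity, all Gaussian classes can be listed to any accuracy in quasi-polynomial time (Theorem 1). They need only be distinct, the other classes are arbitrary, and correct labels may be a small minority.
- The list yields the Bayes classifier with a few trusted labels (Corollary 1), or with none if all classes are Gaussian and have small constant Bayes error (Theorem 2).
- For the list problem, the exponent in $C$ is nearly optimal (Theorem 3).

Our starting point is that some unknown linear combination of the $C$ observed distributions equals the target class plus at most $r$ other Gaussians. A univariate polynomial weight removes the others. The moments of the target then lie close to a known $C$-dimensional space, and we show how to enumerate all Gaussians with this property.

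## 2. Related work

**Noisy labels.** Likelihood methods for discriminant analysis with label noise go back at least to Lawrence & Schölkopf (2001). Cannings et al. (2020) show that uncorrected linear discriminant analysis is generally inconsistent. Loss correction needs the noise matrix, which is estimated from anchor points (Patrini et al., 2017; Xia et al., 2020), from trusted data (Hendrycks et al., 2018), or under irreducibility or scattering conditions (Katz-Samuels et al., 2019; Li et al., 2021). Without distributional assumptions, a known singular noise matrix makes even three-class linear classification hard for statistical query algorithms (Diakonikolas et al., 2025).

**Mixtures and list decoding.** General Gaussian mixtures are learnable in polynomial time when the number of components is fixed (Moitra & Valiant, 2010; Bakshi et al., 2022). Faster algorithms exist for identity covariances (Diakonikolas & Kane, 2020; Liu & Li, 2022; Do & Dao, 2026). List-decodable estimation tolerates arbitrary outliers, but its error does not tend to zero (Ivkov & Kothari, 2022). Selecting from a list with trusted data is the semi-verified model of Charikar et al. (2017). We know of no earlier guarantee for our setting that is subexponential in the number of classes.

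**Borrowed techniques.** The closest work technically is Diakonikolas & Kane (2020). They cover the vectors whose tensor powers lie near a subspace, and then fit mixture weights by convex optimization. Lemma 4 is a version of their cover with exponent $O(\log C)$ in place of $O(\log^2C)$. Its proof uses random contractions in the spirit of Barak et al. (2015). Removing Gaussian components with differential operators is due to Liu & Moitra (2021), and Liu & Li (2022) use independent copies to cancel noise in moment tensors. Our additions are the reduction of unknown covariances to vector covers, and a filter that is linear in the data and therefore compatible with the unknown noise matrix.

## 3. Recovering the Clean Generative Classifier

### 3.1. Noise Model and Main Theorem

Let $x\in\mathbb R^d$ be a feature vector, $y\in[k]$ its hidden class, and $\tilde y\in[C]$ its observed label, where $C\ge2$. Given $y=j$, the vector $x$ has distribution $p_j$ and is independent of $\tilde y$. We observe i.i.d. copies of $(x,\tilde y)$. The noise is described by the unknown $k\times C$ matrix
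$$J_{ji}=P(y=j,\ \tilde y=i).$$
A set $\mathcal G\subseteq[k]$ of classes is Gaussian. The remaining *outlier classes* have arbitrary distributions. For $B\ge2$, we call $\mathcal N(\mu,\Sigma)$ *$B$-bounded* if $\|\mu\|\le B$ and $B^{-1}I\preceq\Sigma\preceq BI$. We write $\|\cdot\|_1$ for the $L^1$ norm of densities.

MCD is not consistent in this model. Theorem 1 of Lee et al. (2019) states that it is consistent under scattered outliers, but the proof applies the law of large numbers to a subset selected from the data. For a counterexample, let MCD keep half of a sample from $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(1,4)$. The kept points are those closest to their own mean (Rousseeuw & Van Driessen, 1999). If that mean tended to $0$, they would asymptotically fill an interval $[-t,t]$ of probability $1/2$. However, the conditional mean of the mixture on this interval is positive.

Our main result gives vanishing error for a different procedure.

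**Theorem 1.** *Let $\Delta,\sigma,\varepsilon\in(0,1]$ and assume the following.*

- *(A1) The Gaussian classes are $B$-bounded, and $\|p_j-p_l\|_1\ge\Delta$ for distinct $j,l\in\mathcal G$.*
- *(A2) We have $k-\operatorname{rank}J\le r$, and the nonzero singular values of $J$ are at least $\sigma$.*
- *(A3) For $j\in\mathcal G$, row $j$ of $J$ is at distance at least $\sigma$ from the span of the rows of the outlier classes.*

*Put $S=dCB/(\sigma\Delta\varepsilon)$. There is a randomized algorithm that, given $r,B,\sigma,\Delta,\varepsilon$, uses $S^{O(5^r\log^2C)}$ examples and time and outputs a list of $B$-bounded Gaussians. With probability at least $0.99$, every $p_j$ with $j\in\mathcal G$ is within $L^1$ distance $\varepsilon$ of a member of the list.*

The proofs of all theorems are in the supplementary material. The distance $\Delta$ may be inverse polynomial, so the classes may almost coincide. Some condition like (A3) is needed, because a Gaussian class that is labeled exactly like an outlier class can be absorbed into it. If there are no outlier classes, (A3) only says that no class is too rare.

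### 3.2. The Algorithm

**Algorithm 1** (one round, repeated $O(\log(C+r))$ times).

1. Draw a uniformly random unit vector $u$.
2. Enumerate, on a grid, the means and variances along $u$ of a target class and at most $r$ other classes. Perform steps 3–5 for each guess.
3. Compute a polynomial $\omega$ such that the weight $\omega(u\cdot x)$ preserves the low-degree moments of the target and annihilates those of the other guessed classes.
4. For each label, estimate the weighted moments of degree $O(\log C)$.
5. List the Gaussians whose moments are close to the span of these $C$ moment vectors.

The algorithm never estimates $J$. In step 5, a covariance has order $d^2$ entries, and moments reveal only symmetrized products of them. We construct a short list for each column separately. We then use the symmetry of the covariance to match the columns with only $O(\log C)$ further guesses.

### 3.3. From the List to a Classifier

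**Corollary 1.** *Under (A1)–(A3), suppose we also have $O(5^r\log^2C\cdot\log S/\varepsilon^2)$ trusted examples from each Gaussian class of interest. In time $S^{O(5^r\log^2C)}$ we can find, with probability at least $0.9$, Gaussians $\hat p_j$ with $\|\hat p_j-p_j\|_1\le\varepsilon$ for all these classes. For any prior $\pi$ on them, the rule $\arg\max_j\pi_j\hat p_j(x)$ has error at most $\varepsilon$ above the Bayes error.*

*Proof.* Given $N$ candidates and $O(\log(N/\beta)/\varepsilon^2)$ examples, the Scheffé tournament returns, with probability $1-\beta$, a candidate whose $L^1$ error is at most a constant times the best error plus $\varepsilon/2$ (Devroye & Lugosi, 2001, Chapter 6). Apply it with $\beta=1/(100k)$ to the list of Theorem 1, computed at accuracy a small multiple of $\varepsilon$. The excess error of the plug-in rule is at most $\sum_j\pi_j\|\hat p_j-p_j\|_1$. ∎

Learning a Gaussian from trusted examples alone takes about $d^2/\varepsilon^2$ of them (Ashtiani et al., 2020). When every hidden class is Gaussian, we can do without trusted examples.

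**Theorem 2.** *For every $r$ there is $c_r>0$ with the following property. Assume (A1)–(A3) and $\mathcal G=[k]$. With $S^{O_r(\log^2C)}$ noisy examples and time, and with probability at least $0.9$:*

*(a) The law of $(x,\tilde y)$ can be learned to $L^1$ error $\varepsilon$.*

*(b) If some classifier errs with probability at most $c_r$ on each hidden class, then the law of $(x,y,\tilde y)$ can be learned to $L^1$ error $\varepsilon$, up to a permutation of the hidden classes. The output consists of $k$ Gaussians and a matrix $\hat J$, and its classifier has error at most $\varepsilon$ above the Bayes error.*

The constant $c_r$ does not depend on $d$, $C$, $B$, $\sigma$ or $\varepsilon$. Part (b) also recovers the open-set classes, which no label names. The permutation can be read from $\hat J$ whenever, for example, each label is given to its own class at a noticeably higher rate than to any other.

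## 4. Noise Scenarios and Lower Bounds

### 4.1. Uniform, Flip and Open-Set Noise

For balanced classes, common noise models have the following parameters.

| Noise type | $r$ | Admissible $\sigma$ |
|---|---|---|
| Uniform, at rate $\rho<1-1/C$ | 0 | $\frac1C\big(1-\frac{\rho C}{C-1}\big)$ |
| Cyclic flip, at rate $\rho<1/2$ | 0 | $(1-2\rho)/C$ |
| Cyclic flip at rate $1/2$, with $C$ even | 1 | $1/C^2$ |
| A fraction $\rho<1$ of each label from one outlier distribution | 1 | $(1-\rho)/(2C)$ |

The last row is the contamination model analyzed by Lee et al. (2019). For Gaussian clean classes, Theorem 1 and Corollary 1 apply to it without tied covariances, without scattered outliers, and for any outlier fraction below one. They also apply when this contamination is combined with unknown flips between classes.

### 4.2. Lower Bounds

If the labels are independent of the classes, then $r=k-1$ and Theorem 2(a) learns an unlabeled mixture. By Diakonikolas et al. (2017), the exponent of any statistical query algorithm must therefore grow at least linearly in $r$. For the dependence on $C$ we have an unconditional bound.

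**Theorem 3.** *Let $C$ be large, $r=0$, $B=2$, $\sigma=1/(2C^2)$ and $\varepsilon=\Delta=1/C$. For some $d\le\log C$, every algorithm that meets the guarantee of Theorem 1 with at most $\exp(\log^4C)$ examples needs lists of size*
$$C^{\,\Omega(\log^2C/(\log\log C)^2)}.$$
*This holds even if all classes are Gaussian.*

For these parameters, Theorem 1 gives $C^{O(\log^2C)}$. Theorem 3 also shows that selecting one candidate per class requires something beyond (A1)–(A3), such as trusted labels or small Bayes error.

## 5. Conclusion

Noisy labels of bounded nullity suffice to recover Gaussian classes with different covariances in quasi-polynomial time, even among arbitrary open-set classes. The results concern computational complexity, and the constants are far too large for direct use. They treat the feature map as fixed and do not cover noise that depends on $x$ within a class. It remains open whether $5^r$ can be replaced by $O(r)$, and whether Theorem 2(b) holds in polynomial time for every fixed $r$.

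---

# Supplementary Material

## A. Preliminaries

Time is counted in real arithmetic, with standard linear algebra and Gaussian sampling. Vector and tensor norms are Euclidean unless marked otherwise. We put $\kappa=\sigma^{-2}$ and write $q_i=\sum_jJ_{ji}p_j$ for the law of $x$ restricted to the event $\tilde y=i$. We use the following facts.

**(F1)** The distance $\|\mathcal N(\mu,\Sigma)-\mathcal N(\mu',\Sigma')\|_1$ is within absolute constant factors of
$$\min\big\{1,\ \|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}$$
(Devroye et al., 2018; Arbas et al., 2023, Theorem 1.8).

**(F2)** A nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $P\big(|f|\le t(\mathbb Ef^2)^{1/2}\big)=O(\sqrt t)$ (Carbery & Wright, 2001).

**(F3)** For real $b_1,\dots,b_s,\gamma$ and quadratic polynomials $Q_1,\dots,Q_s$ on $\mathbb R^2$, the subset of the unit circle where $|1-\sum_lb_le^{Q_l}|<\gamma$ has at most $Z(s)$ components, with $Z(s)$ depending only on $s$ (Khovanskii, 1991; Wilkie, 1996).

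Let $g_l=\mathcal N(\mu_l,\Sigma_l)$, $0\le l\le s$, be $B$-bounded, with $\|g_l-g_0\|_1\ge\Delta$ for $l\ge1$. By (F1), $\|\mu_l-\mu_0\|+\|\Sigma_l-\Sigma_0\|_F=\Omega(\Delta/B)$. Apply (F2) to a standard Gaussian vector and then normalize it. This shows that, with probability at least $0.9$, a random unit vector $u$ satisfies
$$|u\cdot(\mu_l-\mu_0)|+|u^\top(\Sigma_l-\Sigma_0)u|\ \ge\ \frac{c\,\Delta}{dB(s+1)^2}\qquad(1\le l\le s),\tag{1}$$
where $c\in(0,1]$ is an absolute constant.

## B. Proof of Theorem 1

### B.1. Proof of the theorem from three lemmas

The first lemma nearly isolates a class.

**Lemma 1.** *For $j\in\mathcal G$ there are $a\in[-\kappa,\kappa]^C$, a set $I\subseteq\mathcal G\setminus\{j\}$ with $|I|\le r$, and coefficients with $\sum_{l\in I}|b_l|\le\kappa$, such that*
$$\sum_ia_iq_i=p_j+\sum_{l\in I}b_lp_l.$$

The second lemma removes the classes in $I$.

**Lemma 2.** *Let $t_l\sim\mathcal N(\theta_l,s_l)$ for $0\le l\le r$, where $|\theta_l|\le B$ and $0\le s_l\le B$. Suppose that $|\theta_l-\theta_0|+|s_l-s_0|\ge\Delta'$ for $l\ge1$, where $0<\Delta'\le1$. Let $n\ge0$ and $D=2^{r+1}(n+1)$. There is a polynomial $\omega$ of degree at most $D$, with coefficients bounded by $(DB/\Delta')^{O(D^2)}$, such that*
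$$\mathbb E[\omega(t_l)P(t_l)]=\mathbf 1\{l=0\}\,\mathbb EP(t_0)$$
*for all $l$ and all polynomials $P$ of degree at most $n$. It can be found by solving a linear system.*

The third lemma finds Gaussians in a span of moment vectors. From now on, $m=\lceil1600\log(2C^3)\rceil$.

**Lemma 3.** *There are an absolute constant $K_0$ and a randomized algorithm with the following property. Given linear functionals $\Lambda_1,\dots,\Lambda_C$ on the polynomials of degree at most $2m$ on $\mathbb R^d$, it outputs a list in time $(dCB/\varepsilon)^{O(m^2)}$. Suppose that $p=\mathcal N(\mu,\Sigma)$ is $B$-bounded and that some linear combination $\Lambda$ of the $\Lambda_i$ satisfies*
$$|\Lambda(x^\alpha)-\mathbb E_px^\alpha|\le\delta:=\big(\varepsilon/(dCB)\big)^{K_0m}\qquad(|\alpha|\le2m).$$
*Then, with probability at least $1/2$, the list contains a pair with $\|\hat\mu-\mu\|\le\varepsilon$ and $\|\hat\Sigma-\Sigma\|_F\le\varepsilon$.*

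We now prove Theorem 1. Fix $j\in\mathcal G$ and take $a,I,b$ from Lemma 1. We use Lemma 3 at accuracy a small multiple of $\varepsilon/B$, so that $\delta=S^{-O(m)}$. Put $n=2m$ and $D=2^{r+1}(n+1)$. The symbols $L_1,L_2,L_3$ denote quantities bounded by $S^{O((r+1)4^rm^2)}$.

*The filter.* With probability at least $0.9$, the vector $u$ satisfies (1) for $p_j$ against the classes in $I$. Put $\Delta'=c\Delta/(2dB(r+1)^2)$. Take a grid of mesh $\eta\le\Delta'/4$ in $[-B,B]\times[0,B]$, and enumerate all tuples of at most $r+1$ grid points that satisfy the hypothesis of Lemma 2. One such tuple is obtained by rounding the means and variances along $u$ of $p_j$ and the $p_l$, $l\in I$. Let $\omega$ be its polynomial.

For $l\in I\cup\{j\}$ and $|\alpha|\le n$, the conditional moment $\mathbb E_{p_l}[x^\alpha\mid u\cdot x=t]$ is a polynomial in $t$ of degree at most $n$, with coefficients bounded by $(nB)^{O(n)}$. Apply Lemma 2 to this polynomial, and then move the grid parameters to their true values. This gives
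$$\big|\mathbb E_{p_l}[\omega(u\cdot x)x^\alpha]-\mathbf 1\{l=j\}\,\mathbb E_{p_j}x^\alpha\big|\le L_1\eta,\tag{2}$$
where $L_1$ does not depend on $\eta$.

Put $H=B+\sqrt{2dB\log(2d/\eta^2)}$, so that $p_l(\|x\|>H)\le\eta^2$. By Cauchy–Schwarz, (2) remains true, with a larger $L_1$, after inserting $\mathbf 1\{\|x\|\le H\}$ in the first expectation. We choose $\eta=\min\{\Delta'/4,\ \delta/(4\kappa L_1)\}$. Then $H\le S^{O(r+1)}$.

*The functionals.* Let $\Lambda_i(f)$ be the empirical mean of
$$\mathbf 1\{\tilde y=i\}\,\mathbf 1\{\|x\|\le H\}\,\omega(u\cdot x)\,f(x),$$
and put $\Lambda=\sum_ia_i\Lambda_i$. The integrand is bounded, so the outlier classes cancel exactly in the expectation of $\Lambda(x^\alpha)$. By Lemma 1 and (2), this expectation is within $2\kappa L_1\eta\le\delta/2$ of $\mathbb E_{p_j}x^\alpha$.

The summands of $\Lambda(x^\alpha)$ are bounded by some $L_2$. By Chebyshev's inequality and a union bound over at most $(d+1)^n$ monomials, $L_3$ examples make all sampling errors at most $\delta/2$ with probability at least $0.9$. The hypothesis of Lemma 3 then holds for $p_j$.

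*The list.* Run Lemma 3 for every tuple, and project each output pair onto the convex set of $B$-bounded parameters. The projection does not increase the parameter error. By (F1), the union of the lists contains an $\varepsilon$-approximation of $p_j$ with probability at least $0.9\cdot0.9\cdot0.5>0.4$.

The procedure does not depend on $j$, and $k\le C+r$. Hence $O(\log(C+r))$ rounds cover all of $\mathcal G$ with probability at least $0.99$. There are $(B/\eta)^{O(r+1)}$ tuples, so the total cost is
$$S^{O((r+1)^24^rm^2)}\le S^{O(5^r\log^2C)}.\qquad∎$$

### B.2. Proof of Lemma 1

Let $z$ be the component of row $j$ orthogonal to the outlier rows, and put $v=Jz/\|z\|^2$. Then $v_j=1$ and $v$ is supported on $\mathcal G$. The entries of $J$ are nonnegative and sum to one, so $\|v\|_1\le\|z\|_\infty/\|z\|^2\le1/\sigma$ by (A3).

The column space of $J$ is defined by at most $r$ linear equations. Minimize the $\ell_1$ norm over vectors supported on $\mathcal G$ that satisfy these equations and have $j$-th entry one. This linear program has at most $r+1$ equality constraints, so it has an optimal solution $b$ with at most $r+1$ nonzero entries. Moreover, $\|b\|_1\le1/\sigma$.

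By (A2), the vector $a=J^+b$ has norm at most $\sigma^{-2}$. Finally, $\sum_ia_iq_i=\sum_l(Ja)_lp_l=\sum_lb_lp_l$. ∎

### B.3. Proof of Lemma 2

For polynomials $P_0,\dots,P_r$ of degree at most $n$, put $M_i=\sum_l\mathbb E[t_l^iP_l(t_l)]$. We claim that
$$|\mathbb EP_0(t_0)|\le(DB/\Delta')^{O(D^2)}\max_{i\le D}|M_i|.\tag{3}$$
Given (3), the map $(M_0,\dots,M_D)\mapsto\mathbb EP_0(t_0)$ is a well-defined bounded linear functional on a subspace of $\mathbb R^{D+1}$. The coefficients of a norm-preserving extension define $\omega$. The conditions on $\omega$ are linear, and their least-norm solution obeys the same bound.

To prove (3), consider
$$F(\tau)=e^{-\theta_0\tau-s_0\tau^2/2}\sum_l\mathbb E[e^{\tau t_l}P_l(t_l)]=A_0(\tau)+\sum_{l\ge1}A_l(\tau)e^{Q_l(\tau)}.$$
Here $A_l(\tau)=\mathbb EP_l(t_l+s_l\tau)$ has degree at most $n$, and $Q_l(\tau)=(\theta_l-\theta_0)\tau+(s_l-s_0)\tau^2/2$. Note that $A_0(0)=\mathbb EP_0(t_0)$.

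The operator $T_l=\partial_\tau-Q_l'$ sends $Ae^{Q_l}$ to $A'e^{Q_l}$. In every other term it raises the degree of the polynomial factor by at most one. Put $n_l=2^{l-1}(n+1)$. After applying $T_1^{n_1},\dots,T_{l-1}^{n_{l-1}}$, all polynomial factors have degree less than $n_l$. Therefore
$$\mathcal D=T_r^{n_r}\cdots T_1^{n_1}\quad\text{satisfies}\quad\mathcal DF=\mathcal DA_0.$$

The operator $\mathcal D$ has fewer than $D/2$ factors, and $\mathcal DA_0$ is a polynomial of degree less than $D/2$. Its coefficients thus depend only on the Taylor coefficients of $F$ up to order $D$. Writing $\|\cdot\|$ for the largest absolute coefficient, we obtain
$$\|\mathcal DA_0\|\le(DB)^{O(D)}\max_{i\le D}|M_i|.$$
It now suffices to prove that
$$\|A\|\le(DB/\Delta')^{O(D)}\,\|T_lA\|\qquad(\deg A<D),\tag{4}$$
since applying (4) to each factor of $\mathcal D$ gives (3).

Write $Q_l=\alpha\tau+\beta\tau^2/2$ and $G=T_lA$, so that $(e^{-Q_l}A)'=e^{-Q_l}G$. Take $\zeta=\pm1$ if $\beta\ge0$ and $\zeta=\pm e^{\mathrm i\pi/3}$ if $\beta<0$, in both cases with the sign of $\alpha$. For $\rho\ge0$,
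$$\operatorname{Re}Q_l(\rho\zeta)\ge|\alpha|\rho/2+|\beta|\rho^2/4.$$
The right side is nonnegative, and it is at least $\Delta'\rho/4$ when $\rho\ge1$. Integrating along this ray gives
$$|A(0)|\le\int_0^\infty e^{-\operatorname{Re}Q_l(\rho\zeta)}|G(\rho\zeta)|\,d\rho\le(D/\Delta')^{O(D)}\|G\|.$$
The equation $A'=G+(\alpha+\beta\tau)A$ determines the remaining coefficients of $A$ one at a time, and each step costs a factor $O(B)$. This proves (4). ∎

### B.4. Proof of Lemma 3

We use the following cover, which is proved in Section B.5.

**Lemma 4.** *There is an absolute constant $K_1\ge1$ with the following property. Let $W\subseteq(\mathbb R^{d+1})^{\otimes m}$ be a subspace of dimension at most $C^3$, and let $0<\varepsilon\le1\le R$ and $0<\beta\le0.1$. In time $(2dR/\varepsilon)^{O(m)}\log(1/\beta)$ one can generate a random list of at most $(2R/\varepsilon)^{K_1m}\log(1/\beta)$ vectors. Each fixed $z$ with $\|z\|\le R$ and*
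$$\operatorname{dist}\big((1,z)^{\otimes m},W\big)\le\tfrac12\big(\varepsilon/(4R)\big)^m$$
*is within $\varepsilon$ of the list with probability at least $1-\beta$.*

*Step 1: lists for $\mu$ and for $\Sigma v$.* Let $x_1,x_2,x_3$ be independent with law $p$. With $\zeta=e^{2\pi\mathrm i/3}$, put
$$Y=\frac{x_1+x_2}2+\mathrm i\,\frac{x_1-x_2}2,\qquad\xi=\frac{x_1+\zeta x_2+\zeta^2x_3}{\sqrt3}.$$
Then $\mathbb EY=\mu$ and $\mathbb E(Y-\mu)(Y-\mu)^\top=0$. Also $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=0$ and $\mathbb E\xi\bar\xi^\top=\Sigma$. By Wick's formula, for every $v\in\mathbb R^d$ and every multi-index $\alpha$,
$$\mu^\alpha=\mathbb EY^\alpha,\qquad(\Sigma v)^\alpha=\frac1{|\alpha|!}\,\mathbb E\big[(v\cdot\bar\xi)^{|\alpha|}\xi^\alpha\big].$$

Let $z$ be $\mu$ or $\Sigma v$. Taking real parts, we get $(1,z)^{\otimes m}=\mathbb E\,\Phi(x_1,x_2,x_3)$ for an explicit polynomial map $\Phi$ of degree at most $2m$. The absolute values of its coefficients sum to at most $(2d(1+\|v\|))^{O(m)}$, where $v=0$ in the case of the mean. Define
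$$W=\operatorname{span}\big\{(\Lambda_{i_1}\otimes\Lambda_{i_2}\otimes\Lambda_{i_3})\Phi:\ i_1,i_2,i_3\in[C]\big\}.$$
This space has dimension at most $C^3$ and contains $\Lambda^{\otimes3}\Phi$. The moments of $p$ up to degree $2m$ are bounded by $(mB)^{O(m)}$, so
$$\operatorname{dist}\big((1,z)^{\otimes m},W\big)\le\delta\,\big(dmB(1+\|v\|)\big)^{O(m)}.$$
All norms and inverse accuracies used below are $(dCB/\varepsilon)^{O(1)}$. Hence Lemma 4 applies each time, provided $K_0$ is large enough. In particular, we get a list containing an $\varepsilon$-approximation of $\mu$ with probability at least $0.9$.

*Step 2: matching the columns.* Put $T=\lceil6K_1m\rceil+2$ and $\varepsilon_1=(\varepsilon/(6dTB))^2$. For each $b\in[d]$, compute a list $\mathcal L_b$ for the column $\Sigma e_b$, with accuracy $\varepsilon_1$ and $\beta=1/(10d)$. The total size of these lists is at most $\varepsilon_1^{-3K_1m}$.

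Next draw $v_1,\dots,v_T\sim\mathcal N(0,I)$, independently of these lists. With probability at least $0.9$, all satisfy $\|v_t\|\le\sqrt{10Td}$; otherwise stop. Compute a list for each $\Sigma v_t$, with accuracy $\varepsilon_1$ and $\beta=1/(10T)$.

For every choice $(w_1,\dots,w_T)$ of one member from each of the last $T$ lists, form the matrix whose $b$-th column is
$$\hat z_b=\arg\min_{z\in\mathcal L_b}\ \max_t|v_t\cdot z-(w_t)_b|.$$
This produces $(dCB/\varepsilon)^{O(m^2)}$ matrices. Pair each with every candidate for the mean.

Suppose all lists succeed, and consider a choice with $\|w_t-\Sigma v_t\|\le\varepsilon_1$ for all $t$. Since $\Sigma$ is symmetric, $(\Sigma v_t)_b=v_t\cdot\Sigma e_b$. The minimum above is therefore at most $(\sqrt{10Td}+1)\varepsilon_1$, and so
$$\max_t|v_t\cdot(\hat z_b-\Sigma e_b)|\le6\sqrt{Td}\,\varepsilon_1.\tag{5}$$
A fixed $z$ with $\|z-\Sigma e_b\|>\varepsilon/\sqrt d$ satisfies (5), in place of $\hat z_b$, with probability at most
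$$\big(6d\sqrt T\,\varepsilon_1/\varepsilon\big)^T\le\varepsilon_1^{T/2}.$$
By a union bound, no such member of any $\mathcal L_b$ satisfies (5), except with probability $\varepsilon_1^{T/2-3K_1m}\le0.1$. Then every column has error at most $\varepsilon/\sqrt d$, and the Frobenius error is at most $\varepsilon$.

We have excluded five events, each of probability at most $0.1$. ∎

### B.5. Proof of Lemma 4

*Constant accuracy.* Let $W'$ have dimension at most $C^3$, and let $y$ be a unit vector with $\operatorname{dist}(y^{\otimes m},W')\le1/2$. We show how to find $\pm y$ to accuracy $0.1$ with probability $e^{-O(m)}$.

Choose $w_0$ uniformly from an orthonormal basis of $W'$. With probability at least $C^{-3}$, it satisfies $|\langle w_0,y^{\otimes m}\rangle|\ge1/(2C^3)$.

Given a unit tensor $w_t$ of order $m-t$, let $M_t$ be its unfolding with rows indexed by the first factor. Put $w_{t+1}=M_t^\top g/\|M_t^\top g\|$ for a fresh standard Gaussian vector $g$. Finally, output the top left singular vector $\hat y$ of $M_t$ for a uniformly random $t<m$.

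Let $\gamma=1/400$, and call $t$ *good* if $\|M_t^\top y\|^2\ge1-\gamma$. The matrix $M_tM_t^\top$ has trace one, so at a good time its second eigenvalue is at most $\gamma$. Hence $\langle\hat y,y\rangle^2\ge1-2\gamma$, and $\hat y$ is within $2\sqrt\gamma=0.1$ of $\pm y$.

Put $f_t=|\langle w_t,y^{\otimes(m-t)}\rangle|$ and suppose that $t$ is not good. Write $g=\lambda y+h$ with $h\perp y$, and put $b=M_t\,y^{\otimes(m-t-1)}$, so that $|y\cdot b|=f_t$. Consider the event
$$\lambda\ge8/\gamma,\qquad\|M_t^\top h\|\le2,\qquad(h\cdot b)(y\cdot b)\ge0.$$
We have $\mathbb E\|M_t^\top h\|^2\le1$, and $h$ is symmetric and independent of $\lambda$. The event therefore has probability at least $c_0:=\frac38P(\lambda\ge8/\gamma)>0$. On this event,
$$f_{t+1}=\frac{|g\cdot b|}{\|M_t^\top g\|}\ge\frac{\lambda f_t}{\lambda\sqrt{1-\gamma}+2}\ge\frac{f_t}{1-\gamma/4}.$$
This cannot happen $m$ times in a row, since it would give $f_m>e^{m/1600}/(2C^3)\ge1$. So the output is accurate with probability at least $c_0^m/(mC^3)=e^{-O(m)}$.

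*Halving the radius.* Suppose we know $z_0$ with $\|z-z_0\|\le\rho$, where $\varepsilon<\rho\le R$. Initially $z_0=0$ and $\rho=R$. The linear map
$$U(s,x)=\big(s,\ (x-sz_0)/\rho\big)$$
has norm at most $4R/\varepsilon$. It sends $(1,z)$ to $(1,v)$, where $v=(z-z_0)/\rho$ has norm at most one. Thus $y=(1,v)/\|(1,v)\|$ satisfies $\operatorname{dist}(y^{\otimes m},U^{\otimes m}W)\le1/2$.

Apply the first part to $W'=U^{\otimes m}W$, and write the output as $(\hat y_0,\hat y')$. If it is accurate, then $|\hat y_0|\ge0.6$ and $\|\hat y'-\hat y_0v\|\le0.2$. Hence $z_0+\rho\,\hat y'/\hat y_0$ is within $\rho/2$ of $z$.

At most $\log_2(2R/\varepsilon)$ halvings reach accuracy $\varepsilon$. They all succeed with probability $(2R/\varepsilon)^{-O(m)}$, and independent repetitions give the list. ∎

## C. Proof of Theorem 2

### C.1. Proof of part (a)

Run Theorem 1 at accuracy $\delta=\varepsilon^2/100$, and pair each Gaussian with each label. This gives $N$ densities $g$ on $\mathbb R^d\times[C]$. The observed law $q$ is within $L^1$ distance $\delta$ of a mixture $q^*$ of them.

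Write $f_w=\sum_gw_gg$. On fresh examples, maximize the strongly concave function
$$\hat{\mathbb E}\log f_w+\frac{\delta}{3N}\sum_g\log w_g$$
over the probability simplex. At the maximizer, every $g$ satisfies
$$\hat{\mathbb E}[g/f_w]+\frac{\delta}{3Nw_g}=1+\frac\delta3.$$
In particular, $w_g\ge\delta/(4N)$.

On the set where all $w_g\ge\delta/(8N)$, the ratios $g/f_w$ are bounded and Lipschitz in $w$, with constants $\operatorname{poly}(N/\delta)$. By Hoeffding's inequality on a net, $\operatorname{poly}(N/\delta)$ examples make their empirical means uniformly accurate to $\delta/3$, with probability at least $0.99$. So in time $\operatorname{poly}(N/\delta)$ we obtain a mixture $f$ with $\mathbb E_q[g/f]\le1+\delta$ for all $g$. Consequently $\mathbb E_q[q^*/f]\le1+\delta$.

Put $\psi=(q^*-f)/(q^*+f)$. Then $|\psi|\le1$ and $\psi\le(q^*/f-1)/2$. By Cauchy–Schwarz,
$$\frac14\|q^*-f\|_1^2\le\frac12\int\frac{(q^*-f)^2}{q^*+f}=\mathbb E_{q^*}\psi\le\mathbb E_q\psi+\delta\le\frac{3\delta}2.$$
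Hence $\|q-f\|_1\le\delta+\sqrt{6\delta}\le\varepsilon$. ∎

### C.2. Proof of part (b)

The key is a dimension-free lemma, proved in Section C.3. It says that a few distant Gaussians cannot imitate a given Gaussian on most of its mass, however large their coefficients are.

**Lemma 5.** *For every $s$ there is $\gamma_s\in(0,1]$ with the following property. If $p,g_1,\dots,g_s$ are Gaussian densities on $\mathbb R^d$ with $\|g_l-p\|_1\ge1/2$ for all $l$, then for all $b\in\mathbb R^s$,*
$$P_{x\sim p}\Big(\Big|1-\sum_lb_l\frac{g_l(x)}{p(x)}\Big|\ge\gamma_s\Big)\ge\frac14.$$

Put $\gamma=\gamma_{2r+2}$ and $c_r=\gamma/16$. By hypothesis there is a partition $(\Omega_j)$ of $\mathbb R^d$ with $p_j(\Omega_j)\ge1-c_r$. It follows that
$$\Big\|\sum_j\lambda_jp_j\Big\|_1\ge(1-2c_r)\|\lambda\|_1\ge\frac12\|\lambda\|_1\qquad(\lambda\in\mathbb R^k).\tag{6}$$
In particular, distinct classes are at distance at least $1$.

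*There are no spurious relations.* Let $g_0,\dots,g_s$ be $B$-bounded, with $s\le r$. Suppose that $g_0$ is at distance at least $\varepsilon'\in(0,1]$ from every other $g_l$ and from every $p_j$. We claim that, whenever $\|b\|_1,\|\lambda\|_1\le\kappa$,
$$\theta:=\Big\|g_0+\sum_{l\ge1}b_lg_l-\sum_j\lambda_jp_j\Big\|_1\ge\frac1\kappa\Big(\frac{\varepsilon'}{dB}\Big)^{O_r(1)}.\tag{7}$$

Let $I$ be the set of classes at distance less than $1/2$ from some $g_l$, $0\le l\le s$. Then $|I|\le r+1$. Put
$$h=g_0+\sum_{l\ge1}b_lg_l-\sum_{j\in I}\lambda_jp_j,\qquad M=\sum_{j\notin I}|\lambda_j|.$$
For $j\notin I$, the function $h$ combines at most $2r+2$ Gaussians, all at distance at least $1/2$ from $p_j$. Lemma 5 gives
$$\int_{\Omega_j}|h-\lambda_jp_j|\ge\gamma\,(1/4-c_r)\,|\lambda_j|\ge\gamma|\lambda_j|/8.$$
By the triangle inequality, these integrals sum to at most $\theta+c_rM$. Hence $M\le16\theta/\gamma$, and $\|h\|_1\le\theta+M\le17\theta/\gamma$.

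Now choose $u$ satisfying (1), with $\Delta=\varepsilon'$, for $g_0$ against the other Gaussians in $h$. Lemma 2 with $n=0$ gives a polynomial $\omega$ with $\int\omega(u\cdot x)h(x)\,dx=1$. By Cauchy–Schwarz,
$$1\le\|h\|_1\int\omega(u\cdot x)^2|h(x)|\,dx\le\|h\|_1\cdot3\kappa\,(dB/\varepsilon')^{O_r(1)}.$$
This proves (7).

*Selection.* Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Choose $\delta=S^{-O_r(1)}$ so that $\delta\le\varepsilon'$ and $6\kappa\delta$ is below the bound in (7). Compute a list $\mathcal L$ at accuracy $\delta$, and use part (a) to find $\hat q$ with $\sum_i\|\hat q_i-q_i\|_1\le\delta$.

We can estimate the $L^1$ norms of linear combinations of $N$ known Gaussians by sampling from their average. With $\operatorname{poly}(NC\kappa/\delta)$ draws, the estimates are accurate to $\delta$ with probability at least $0.99$, uniformly over the bounded coefficients used below. Minimizing an estimated norm over the coefficients is a linear program.

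Keep $g_0\in\mathcal L$ if there are $g_1,\dots,g_s\in\mathcal L$, with $s\le r$, at estimated distance at least $1/2$ from $g_0$, such that the estimated value of
$$\min_{\|b\|_1\le\kappa,\ \|a\|_\infty\le\kappa}\Big\|g_0+\sum_{l\ge1}b_lg_l-\sum_ia_i\hat q_i\Big\|_1$$
is at most $4\kappa\delta$. Trying all tuples takes time $S^{O_r(\log^2C)}$.

By Lemma 1, the approximation of each class has a tuple with true value at most $3\kappa\delta$, so it is kept. Conversely, a kept $g_0$ gives a relation with $\theta\le6\kappa\delta$, where $\lambda=Ja$ satisfies $\|\lambda\|_1\le\kappa$. By (7), such a $g_0$ is within $\varepsilon'$ of some class. The kept Gaussians therefore form exactly $k$ well-separated groups, and we take one representative $\hat p_j$ from each.

Finally, choose a nonnegative matrix $\hat J$, with entries summing to one, that minimizes $\sum_i\|\hat q_i-\sum_j\hat J_{ji}\hat p_j\|_1$ up to $O(\delta)$. The true $J$ achieves $O(\varepsilon')$, so (6) gives $\sum_{j,i}|\hat J_{ji}-J_{ji}|=O(\varepsilon')$. The fitted law of $(x,y,\tilde y)$ is thus within $\varepsilon$ of the true law in $L^1$. This distance also bounds the excess error of its classifier. ∎

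### C.3. Proof of Lemma 5

Constants in this proof depend only on $s$. By an affine change of variables, assume $p=\mathcal N(0,I)$. Write $g_l/p=e^{Q_l}$, with $Q_l$ quadratic. If $g_l=\mathcal N(\mu,\Sigma)$, then
$$\mathbb E_p\|\nabla Q_l\|^2=\|\Sigma^{-1}\mu\|^2+\|I-\Sigma^{-1}\|_F^2.$$
By (F1), this is bounded below by a positive absolute constant.

Let $x,x'$ be independent with law $p$, and put $x_\tau=x\cos\tau+x'\sin\tau$, which also has law $p$. The function $\varphi_l(\tau)=\frac d{d\tau}Q_l(x_\tau)$ is a real trigonometric polynomial of degree at most two with mean zero. Its value $\varphi_l(0)=x'\cdot\nabla Q_l(x)$ has second moment $\mathbb E_p\|\nabla Q_l\|^2$. By (F2), there is $c_1>0$ such that, with probability at least $1/2$, we have $\|\varphi_l\|_\infty\ge c_1$ for all $l$.

Fix such $x,x'$ and put
$$F(\tau)=1-\sum_lb_le^{Q_l(x_\tau)}.$$
By Fubini's theorem, it suffices to show that $|F|\ge\gamma_s$ on at least half of the circle.

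Let $A$ be a trigonometric polynomial of degree at most $n$. The operator $\prod_{|h|\le n}(\partial_\tau-\varphi_l-\mathrm ih)$ annihilates $A(\tau)e^{Q_l(x_\tau)}$. In every other term, each factor of this operator raises the degree of the trigonometric coefficient by at most two. Eliminating the $s$ exponentials in turn, we obtain an operator $\mathcal D$ with
$$\mathcal DF=\mathcal D1=:P.$$
We normalize it so that it is a product of boundedly many factors $(\partial_\tau-\varphi_l-\mathrm ih)/\|\varphi_l\|_\infty$, with bounded integers $h$.

Each factor has the form $t(\partial_\tau-\mathrm ih)-\psi$, where $t\in[0,1/c_1]$ and $\psi$ is a real trigonometric polynomial of degree at most two, mean zero and norm one. These operators form a compact family. Each is injective on trigonometric polynomials, because multiplication by $\psi$ raises the top frequency while differentiation does not. By compactness, they are uniformly bounded above and below on trigonometric polynomials of any fixed degree.

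Hence $P$ has bounded degree, and its norm lies between two positive constants. The coefficients of $\mathcal D$ are also trigonometric polynomials of bounded degree and norm.

Suppose that $|F|<\gamma_s$ on more than half of the circle. By (F3), this holds on an arc of length $\pi/Z(s)$. Let $\chi\ge0$ be a translate of a fixed smooth bump function that is supported in this arc and equals one on its middle half. Integration by parts gives
$$\int\chi|P|^2=\int\chi\bar P\,\mathcal DF=\int F\,\mathcal D^\top(\chi\bar P)=O(\gamma_s),$$
where $\mathcal D^\top$ is the formal transpose. The left side is bounded below by a positive constant, since all norms on trigonometric polynomials of bounded degree are equivalent. This is a contradiction when $\gamma_s$ is small enough. ∎

## D. Proof of Theorem 3

Put $n=\lceil4\log^4C\rceil$ and $d=\lfloor\log(C-1)/\log(n+1)\rfloor$. Then $d=\Theta(\log C/\log\log C)$, and the polynomials of degree at most $n$ on $\mathbb R^d$ form a space of dimension at most $C-1$.

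By (F1) and a volume bound, the Gaussians $\mathcal N(0,I+Q)$ with $\|Q\|_F\le1/4$ include a set $\mathcal P$ of size $C^{\Omega(d^2)}$ whose pairwise distances exceed $2/C$.

*The set $\mathcal P$ is nearly low-dimensional.* Let $\phi$ be the standard Gaussian density. For $g=\mathcal N(0,I+Q)\in\mathcal P$, let $\Pi g$ be $\phi$ times the Hermite expansion of $g/\phi$ up to degree $n$.

The ratio $g/\phi$ is the image of $\mathcal N(0,I+2Q)/\phi$ under the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$. The latter ratio has squared $L^2(\phi)$ norm $\det(I-4Q^2)^{-1/2}\le2$. Hence
$$\|g-\Pi g\|_1\le\delta:=2^{-n/2}.$$

Choose members of $\mathcal P$ whose images form a basis of $\operatorname{span}\Pi\mathcal P$ of maximal volume. Add further members to obtain distinct $p_1,\dots,p_{C-1}$. By Cramer's rule, every $g\in\mathcal P$ satisfies $\Pi g=\sum_{i<C}\lambda_i\Pi p_i$ for some coefficients with $|\lambda_i|\le1$. Integrating shows that $\sum_i\lambda_i=1$. Moreover,
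$$\Big\|g-\sum_{i<C}\lambda_ip_i\Big\|_1\le C\delta.$$

*The instances.* For each remaining $g\in\mathcal P$, let $p_C=g$, and let the nonzero entries of $J$ be
$$J_{ii}=\frac1C,\qquad J_{iC}=\frac1C\Big(\frac1{C-1}-\frac{\lambda_i}C\Big)\quad(i<C),\qquad J_{CC}=\frac1{C^2}.$$
These entries are nonnegative, and each column sums to $1/C$. The matrix is triangular, and $\|J^{-1}\|_F^2\le C^4+10C^3\le4C^4$. So (A1)–(A3) hold with the stated parameters.

In every instance the label is uniform, and given a label $i<C$ the feature has law $p_i$. Given the label $C$, it has law
$$\frac1{C-1}\sum_{i<C}p_i+\frac1C\Big(g-\sum_{i<C}\lambda_ip_i\Big).$$
All the observed laws are therefore within $\delta$ of a single reference law that does not depend on $g$.

Since $\delta\exp(\log^4C)\to0$, the algorithm run on the reference law must approximate each remaining $g\in\mathcal P$ with probability at least $0.9$. A list member is within $1/C$ of at most one element of $\mathcal P$. The expected list size under the reference law is thus at least $0.9(|\mathcal P|-C)$, and the same counting applies to any one of the instances, whose observed laws are within $2\delta$ of each other. This is $C^{\Omega(d^2)}$, as claimed. ∎
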